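# When Scores Leave the Lattice: Beating Permute-and-Flip and Attaining the Minimax Error of Private Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permute-and-flip selects a high-scoring item under pure differential privacy, and it is never worse than the exponential mechanism. Its optimality, however, has been established only for score vectors on a lattice. McKenna and Sheldon (2020) asked what optimal mechanisms look like on more general domains and under other ways of aggregating error. We treat arbitrary real scores and worst-case error, using the consider-then-choose view of selection. We first show that, for every number of items $n\ge2$ and every $\varepsilon>0$, permute-and-flip is not Pareto optimal. A monotone, linear-time mechanism is at least as accurate on every score vector and strictly more accurate on almost all of them. We then show that the classical packing lower bound can be attained exactly. For all sufficiently large $n$, the minimax expected error with sensitivity $\Delta$ lies between $\frac{2\Delta}{\varepsilon}(V_n-\varepsilon^2)$ and $\frac{2\Delta}{\varepsilon}V_n$, where $V_n=W(en)+1/W(en)-2$ and $W$ is the Lambert function. The upper value is exact for an infinite sequence of privacy levels, and at every privacy level among mechanisms with a metric privacy guarantee. Permute-and-flip, the exponential mechanism and Laplace report-noisy-max all miss it.

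## 1 INTRODUCTION

Many private learning algorithms spend their privacy budget on choosing from a list. (Which feature should this tree split on? Which query should be measured next? Which model should be released?) Each item has a score computed from sensitive data, and we want an item whose score is nearly the largest. The classical solutions are the exponential mechanism (McSherry and Talwar, 2007) and report-noisy-max (Dwork and Roth, 2014). McKenna and Sheldon (2020) introduced *permute-and-flip* and proved that it is at least as accurate as the exponential mechanism on every input.

Whether one can do better again has remained unclear. McKenna and Sheldon proved that permute-and-flip is Pareto optimal among regular mechanisms when all score differences are multiples of $2\Delta$, twice the sensitivity. For large enough $\varepsilon$, it also minimizes the average error over a bounded piece of this lattice. They left open the nature of optimal mechanisms on more general domains, and under other ways of aggregating over score vectors. The restriction matters even for counting: integer scores of sensitivity one leave the lattice as soon as two of them differ by an odd number.

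**The present work.** Our starting point is the study of Plackett–Luce rankings with consideration by Aoki-Sherwood et al. (2025). In their model, items independently enter a *consideration set* of at least some minimum size, and a logit choice is made within that set. Two of our steps have analogues in their analysis. One is to isolate the event that the set has exactly its minimum size. The other is to turn relative bounds on probabilities into absolute ones by propagating them from an anchor.

Permute-and-flip is a consider-then-choose rule in which the best item is always considered and the final choice is uniform. We rewrite it so that the best *two* items are always considered, and we change the choice only when nothing else is. The resulting mechanism is private and regular. It dominates permute-and-flip everywhere, strictly on an open set of full measure (Theorem 4.2). Thus the Pareto optimality of permute-and-flip fails on real scores, for every $n$ and $\varepsilon$.

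Next, we turn to worst-case error. Privacy constraints are relative bounds, and the all-ties score vector is an anchor. Propagating from it gives the familiar packing lower bound. We construct a mechanism that gives the leader exactly the probability propagated from a tie with the runner-up, until that probability becomes large. This attains the optimal worst-case tail probability over a range of thresholds (Theorem 6.1). After a correction of relative size $O(1/n)$, it also attains the packing bound on expected error, with no lower-order loss (Theorem 6.2).

## 2 RELATED WORK

The closest work is that of McKenna and Sheldon (2020), whose setting and notion of regularity we adopt. Ding et al. (2021) showed that permute-and-flip has the same output distribution as report-noisy-max with exponential noise. Munilla Garrido and Matthes (2022) give a mechanism that improves on it for some inputs and is worse for others. To our knowledge, no mechanism was known to dominate it for general $n$. The order $\Delta\log n/\varepsilon$ of the worst-case error is classical, with the lower bound coming from packing arguments (Hardt and Talwar, 2010). Our contribution there is a mechanism that meets the bound exactly.

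Exact optimality is better understood for other tasks. Geometric noise is optimal for a single count (Ghosh et al., 2012), and staircase noise improves on Laplace noise for a real-valued query (Geng and Viswanath, 2016). For binary outputs, D'Oliveira et al. (2021) obtain optimal mechanisms by extending boundary values along the graph of neighboring datasets. Our two-item rule is in the spirit of these results. With more items, probability removed from one item must go to another, and all of their privacy constraints must survive the transfer.

Independent consideration is due to Manzini and Mariotti (2014). Aoki-Sherwood et al. (2025) use it to draw inferences about observed choosers and do not discuss privacy. We use it to design a chooser, and our proofs do not depend on their theorems.

## 3 PRELIMINARIES

There are $n\ge2$ items, each with a real score that changes by at most $\Delta$ between neighboring datasets. **We multiply all scores by $\varepsilon/(2\Delta)$**, so the sensitivity becomes $\varepsilon/2$. Errors are converted back by multiplying by $2\Delta/\varepsilon$.

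A *mechanism* maps each $q\in\mathbb R^n$ to a distribution $p(q)$ over items. It is *$\varepsilon$-private* if
$$p_r(q')\le e^{\varepsilon}p_r(q)\quad\text{for all } r, \text{ whenever }\|q-q'\|_\infty\le\varepsilon/2 .$$
This is the condition for $\varepsilon$-differential privacy to hold with every score function of the given sensitivity. A mechanism is *smooth* if $p_r(q')\le e^{2\|q-q'\|_\infty}p_r(q)$ for all $r,q,q'$. This is the metric form of privacy (Chatzikokolakis et al., 2013), and it implies $\varepsilon$-privacy. The three mechanisms named in the introduction are all smooth.

The *gap* of item $r$ is $\gamma_r=\max_sq_s-q_r$, and the *error* at $q$ is $\sum_rp_r(q)\gamma_r$. One mechanism *dominates* another if, for every $q$ and $\alpha$, it is no more likely to output an item with gap at least $\alpha$. Taking infima over all $\varepsilon$-private mechanisms, define
$$\mathrm{OPT}(n,\varepsilon)=\inf_p\sup_q\sum_rp_r(q)\gamma_r,\qquad \mathrm{FAIL}(n,\varepsilon,\alpha)=\inf_p\sup_q\sum_{r:\gamma_r\ge\alpha}p_r(q).$$

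A mechanism is *regular* if it is symmetric in the items, invariant under adding a constant to all scores, and monotone. Monotone means that $p_r$ is nondecreasing in $q_r$ and nonincreasing in every other score. We write $\partial_s$ for $\partial/\partial q_s$ and $\mathbf e_r$ for a coordinate vector. The privacy criterion in the next lemma is McKenna and Sheldon's.

**Lemma 3.1.** *A symmetric, shift-invariant, locally Lipschitz mechanism is regular if $\partial_sp_r\le0$ almost everywhere for all $s\ne r$. It is also smooth if, in addition, $\partial_r\log p_r\le1$ almost everywhere. Any regular mechanism is $\varepsilon$-private if $p_r(q+\varepsilon\mathbf e_r)\le e^\varepsilon p_r(q)$ for all $q,r$.*

All omitted proofs are in Appendix A.

Permute-and-flip (PF) visits the items in random order and stops at $r$ with probability $e^{-\gamma_r}$. Equivalently, it considers each $r$ independently with probability $e^{-\gamma_r}$ and chooses uniformly among the considered items. Giving the items independent uniform arrival times shows that, with $w_s=e^{q_s}$,
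$$\mathrm{PF}_r(q)=w_r\int_0^{1/\max_sw_s}\prod_{s\ne r}(1-zw_s)\,dz. \tag{1}$$

When describing a mechanism, we label the items so that $q_1\ge q_2\ge q_j$ for all $j\ge3$. We call item 1 the *leader* and $\ell=q_1-q_2$ its *lead*. Running times count arithmetic operations, exponentials and random draws.

## 4 (PARETO) OPTIMALITY OFF THE LATTICE

### 4.1 With two items, a logit choice does better

With two items, PF picks the worse one with probability $e^{-\ell}/2$. Let $d(\ell)$ be the distance from $\ell$ to the nearest multiple of $\varepsilon$, and define
$$b_0(\ell)=\frac{e^{-\ell}}{2\cosh d(\ell)},\qquad b(\ell)=\max\Big\{b_0(\ell),\ \frac{e^{-\ell}}2-\frac{e^{-2\ell}}6\Big\}.$$
For $\ell\le\varepsilon/2$ we have $b_0(\ell)=1/(1+e^{2\ell})$. This is a logit choice with twice the coefficient used by the exponential mechanism. Even so, it is private.

**Lemma 4.1.** *Let $B(x)=b(-x)$ for $x\le0$ and $B(x)=1-b(x)$ for $x\ge0$. Then $B$ is nondecreasing, and $B(x+\varepsilon)\le e^\varepsilon B(x)$ for all $x$. The same holds with $b_0$ in place of $b$.*

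For $n=2$, the rule $b_0$ therefore divides the error of PF by $\cosh d(\ell)$, a factor as large as $\cosh(\varepsilon/2)$. The second term in $b$ limits this gain so that monotonicity survives when more items are present.

### 4.2 Permute-and-flip is never Pareto optimal

To extend the two-item rule, we split consideration into two rounds. The first compares each item with the runner-up, and the second applies the remaining factor $e^{-\ell}$.

> **Algorithm 1** (Consider, then duel).
> 1. Put items 1 and 2 in $C$. Add each $j\ge3$ independently with probability $e^{q_j-q_2}$.
> 2. If $|C|=2$, output item 2 with probability $b(\ell)$, and item 1 otherwise.
> 3. If $|C|>2$, keep item 1, and keep each other member of $C$ independently with probability $e^{-\ell}$. Output a uniformly random kept item.

If step 3 were also used when $|C|=2$, this would be exactly PF. Its output distribution is therefore
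$$p(q)=\mathrm{PF}(q)+D(\ell)\,G\cdot(\mathbf e_1-\mathbf e_2),\qquad D(\ell)=\frac{e^{-\ell}}2-b(\ell),\quad G=\prod_{j\ge3}(1-e^{q_j-q_2}). \tag{2}$$
The labeling of tied items does not matter, since $D(0)=0$, and $G=0$ when the runner-up is tied with a third item.

**Theorem 4.2.** *For every $n\ge2$ and $\varepsilon>0$, Algorithm 1 is regular and $\varepsilon$-private, runs in time $O(n)$, and dominates PF. Its error is strictly smaller than that of PF whenever $\ell$ is not a multiple of $\varepsilon$ and $q_2>q_j$ for all $j\ge3$.*

Domination can be read off from (2), so the work lies in proving privacy. Raising an item's score can only make the event $|C|=2$ more likely while that item is one of the top two. This lets us write the privacy slack as the two-item slack times a nondecreasing factor, plus a nondecreasing remainder.

A standard quantile coupling extends the comparison to the other common mechanisms.

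**Corollary 4.3.** *PF, and hence Algorithm 1, dominates report-noisy-max with any i.i.d. noise that has a positive density and hazard rate at most 1. This includes standard Laplace noise and standard Gumbel noise, the latter being the exponential mechanism. None of these mechanisms is Pareto optimal on $\mathbb R^n$.*

## 5 LOWER BOUNDS

We now aggregate over score vectors by taking the worst case. Privacy only bounds ratios of probabilities, so we need an anchor. When all scores are tied, some item has probability at most $1/n$. Raising that item gives part (a) below, which is the packing bound. Parts (b) and (c) use anchors at which accuracy forces certain items to be likely. No part assumes regularity.

**Theorem 5.1.** *Let $\alpha$ be a positive multiple of $\varepsilon$, and let $\lambda=(n-1)e^{-\alpha}$.*

*(a) $\mathrm{FAIL}(n,\varepsilon,\alpha)\ge1-e^\alpha/n$ and $\mathrm{OPT}(n,\varepsilon)\ge\alpha(1-e^\alpha/n)$. For smooth mechanisms, both bounds hold for every real $\alpha>0$.*

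*(b) $\mathrm{FAIL}(n,\varepsilon,\alpha)\ge\lambda/(2+\lambda)$.*

*(c) $\mathrm{OPT}(n,\varepsilon)\ge\alpha\lambda/(1+\sqrt\lambda)^2$.*

The function $F(\alpha)=\alpha(1-e^\alpha/n)$ is maximized where $(1+\alpha)e^\alpha=n$. Its maximizer and maximum are
$$\alpha_n=W(en)-1,\qquad V_n=W(en)+\frac1{W(en)}-2=\log n-\log\log n-1+o(1).$$
On $[0,\alpha_n]$ we have $|F''(\alpha)|=(2+\alpha)e^\alpha/n\le2$. Rounding $\alpha_n$ down to a multiple of $\varepsilon$ therefore costs at most $\varepsilon^2$.

**Corollary 5.2.** *Every smooth mechanism has worst-case error at least $V_n$. Also, $\mathrm{OPT}(n,\varepsilon)\ge V_n-\varepsilon^2$, and $\mathrm{OPT}(n,\varepsilon)\ge V_n$ when $\alpha_n/\varepsilon$ is an integer.*

## 6 UPPER BOUNDS

To match Theorem 5.1(a), a mechanism must give the leader probability exactly $e^\alpha/n$ at $q=(\alpha,0,\dots,0)$. By (1), PF gives it only
$$\frac{e^\alpha}{n}\big(1-(1-e^{-\alpha})^n\big). \tag{3}$$
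Hence the worst-case error of PF strictly exceeds $V_n$. By Corollary 4.3, the same is true of the exponential mechanism and Laplace report-noisy-max.

Our approach is to use the propagated bound as the definition. We lower the leader into a tie with the runner-up, take its logit probability there, and multiply by $e^\ell$. Once the result passes about $1/4$, we switch to a slower formula. The other items share what remains.

Let $m=n-1$. For $r\ge2$, define
$$\rho_r=\frac{e^{q_r}}{\sum_{s\ge2}e^{q_s}},\qquad u_r=m\rho_r-1,\qquad h_r=\frac1m\Big(f(u_r)-\sum_{s\ge2}\rho_sf(u_s)\Big),\qquad f(v)=\frac{v}{1+|v|/4}.$$
The terms $h_r$ are a small correction, controlled by a cutoff function $\theta$.

> **Algorithm 2** (Propagate from the tie).
> 1. Set $y=e^{q_1}/\sum_{s\ge2}e^{q_s}$, $\ A=1+\theta(\rho_2)h_2$, and $\bar\omega=A\rho_2+\frac43(y-\rho_2)$.
> 2. Set $p_1=\min\Big\{\dfrac{Ay}{1+A\rho_2},\ \dfrac{\bar\omega}{1+\bar\omega}\Big\}$.
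> 3. For $r\ge2$, set $p_r=(1-p_1)\,\rho_r\,(1+\theta(y)h_r)$. Output a sample from $p$.

The algorithm runs in time $O(n)$. For tail probabilities, it needs no correction.

**Theorem 6.1.** *For every $n\ge2$, Algorithm 2 with $\theta\equiv0$ is regular and smooth. For every $q$ and every $0<\alpha\le\log(n/4)$, it outputs an item with gap at least $\alpha$ with probability at most $1-e^\alpha/n$. Hence $\mathrm{FAIL}(n,\varepsilon,\alpha)=1-e^\alpha/n$ whenever such an $\alpha$ is a multiple of $\varepsilon$.*

Expected error is more delicate. With $\theta\equiv0$, the first formula for $p_1$ is $e^{q_1}/(e^{q_2}+\sum_{s\ge2}e^{q_s})$, which counts the runner-up twice. Moving one rival slightly above the others then takes too much probability from the leader. The correction cancels this loss to first order. It also uses all the available privacy slack at the all-ties vector, so it must fade as the leader pulls ahead.

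**Theorem 6.2.** *There are absolute constants $\kappa$ and $n_0$ such that, for $n\ge n_0$, Algorithm 2 with $\theta(z)=\max\{0,\,1-\kappa(z-1/m)\}$ is regular and smooth and has error at most $V_n$ on every $q\in\mathbb R^n$. Consequently, for $n\ge n_0$, the minimax error among smooth mechanisms is exactly $V_n$, and*
$$V_n-\varepsilon^2\le\mathrm{OPT}(n,\varepsilon)\le V_n\qquad\text{for all }\varepsilon>0,$$
*with equality on the right whenever $\alpha_n/\varepsilon$ is an integer.*

Two regimes remain, namely very small failure probabilities and very large $\varepsilon$. In both, simple mechanisms match Theorem 5.1 to first order.

**Proposition 6.3.** *For all $\alpha>0$, $\mathrm{FAIL}(n,\varepsilon,\alpha)\le(n-1)e^{-\alpha}/2$. For $\varepsilon\ge\log2$, $\mathrm{OPT}(n,\varepsilon)\le\varepsilon(n-1)e^{-\varepsilon}$.*

In particular, when $ne^{-\varepsilon}\to0$, the minimax error in the original units is $(1+o(1))\,2\Delta(n-1)e^{-\varepsilon}$. By Corollary 5.2, the worst-case error of every smooth mechanism, including PF, is at least $2\Delta V_n/\varepsilon$.

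## 7 APPLICATION TO VOTE COUNTS

Suppose we privately announce the winner among three candidates, with $\varepsilon=1$ and $\Delta=1$. The table gives the expected shortfall of the announced winner, in votes. The entries are computed from the output distributions, using (1) and (2) for the last two columns.

| Counts | Exponential mechanism | Permute-and-flip | Algorithm 1 |
|---|---|---|---|
| 50, 49, 40 | 0.418 | 0.329 | 0.296 |
| 50, 49, 47 | 0.697 | 0.548 | 0.526 |
| 50, 47, 40 | 0.599 | 0.365 | 0.341 |
| 50, 48, 40 | 0.584 | 0.397 | 0.397 |

The last row lies on the lattice, where the two mechanisms coincide. In the first row, Algorithm 1 removes about a tenth of the error of permute-and-flip at the same privacy level.

## 8 DISCUSSION

On real scores, permute-and-flip is not Pareto optimal for any $n$ or $\varepsilon$, and it is not minimax optimal for any $\varepsilon$ once $n$ is large. We gave explicit linear-time mechanisms witnessing both facts, and the second attains the packing bound exactly.

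The numerical gains depend on the regime. The relative gain of Algorithm 1 is $O(\varepsilon^2)$ for small $\varepsilon$. At the critical vector $(\alpha_n,0,\dots,0)$, equation (3) shows that PF exceeds $V_n$ by only $\Theta((\log n)/n)$. The main content of Theorem 6.2 is therefore the exact value of the optimum. For large $\varepsilon$, the worst-case gain over PF is exponential.

Several questions remain. We have not optimized $n_0$, and we do not determine the minimax error for small $n$. When $\varepsilon$ does not divide $\alpha_n$, our bounds on $\mathrm{OPT}$ can differ by up to $\varepsilon^2$. Finally, we do not claim that Algorithm 1 is itself Pareto optimal. It changes the choice only on consideration sets of size two, and larger sets may allow further gains.

## References

Aoki-Sherwood, B., Bregou, C., Liben-Nowell, D., Tomlinson, K., and Zeng, T. (2025). When the universe is too big: Bounding consideration probabilities for Plackett–Luce rankings. *AISTATS*. arXiv:2401.11016.

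Chatzikokolakis, K., Andrés, M. E., Bordenabe, N. E., and Palamidessi, C. (2013). Broadening the scope of differential privacy using metrics. *PETS*.

Ding, Z., Kifer, D., Saghaian N. E., S. M., Steinke, T., Wang, Y., Xiao, Y., and Zhang, D. (2021). The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260.

D'Oliveira, R. G. L., Médard, M., and Sadeghi, P. (2021). Differential privacy for binary functions via randomized graph colorings. *ISIT*.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4).

Geng, Q. and Viswanath, P. (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory*, 62(2).

Ghosh, A., Roughgarden, T., and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 41(6).

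Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.

Manzini, P. and Mariotti, M. (2014). Stochastic choice and consideration sets. *Econometrica*, 82(3).

McKenna, R. and Sheldon, D. (2020). Permute-and-flip: A new mechanism for differentially private selection. *NeurIPS*. arXiv:2010.12603.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Munilla Garrido, G. and Matthes, F. (2022). Exponential randomized response: Boosting utility in differentially private selection. arXiv:2201.03913.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

## A DEFERRED PROOFS

### A.1 Proof of Lemma 3.1

For a locally Lipschitz function, an almost-everywhere bound on a partial derivative can be integrated along every line in that direction, by Fubini's theorem and continuity. So $p_r$ is nonincreasing in every other score. Since the probabilities sum to one, it is nondecreasing in its own score.

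If $p$ is regular and $\|q'-q\|_\infty\le\alpha/2$, then
$$p_r(q')\le p_r\big(q+\alpha\mathbf e_r-\tfrac\alpha2\mathbf 1\big)=p_r(q+\alpha\mathbf e_r).$$
Taking $\alpha=\varepsilon$ gives the privacy criterion. If $\partial_r\log p_r\le1$, the right side is at most $e^\alpha p_r(q)$ for every $\alpha\ge0$, which gives smoothness. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Since $\log\cosh d(\ell)$ is 1-Lipschitz, $b_0$ is nonincreasing. So is $e^{-\ell}/2-e^{-2\ell}/6$, and hence so is $b$. Also $b_0(0)=b(0)=1/2$. Thus $B$ is well defined and nondecreasing. The following three cases apply to both $b$ and $b_0$.

*Case $x\le-\varepsilon$.* We need $b(\ell)\le e^\varepsilon b(\ell+\varepsilon)$ for $\ell\ge0$. This holds with equality for $b_0$. It holds for $e^{-\ell}/2-e^{-2\ell}/6$ by inspection, and so for the maximum of the two.

*Case $-\varepsilon\le x\le0$.* With $\ell=-x$, we need $e^\varepsilon b(\ell)+b(\varepsilon-\ell)\ge1$. Since $b\ge b_0$ and $d(\ell)=d(\varepsilon-\ell)\le\varepsilon-\ell$, the left side is at least $\cosh(\varepsilon-\ell)/\cosh d(\ell)\ge1$.

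*Case $x\ge0$.* By the first case and $b(x)\le1/2$,
$$e^\varepsilon(1-b(x))+b(x+\varepsilon)\ge e^\varepsilon(1-b(x))+e^{-\varepsilon}b(x)\ge\cosh\varepsilon\ge1.\qquad∎$$

**Proof of Theorem 4.2.** Write $c=e^{-\ell}$. From the definition of $b$,
$$D(\ell)=\min\Big\{\frac c2\Big(1-\frac1{\cosh d(\ell)}\Big),\ \frac{c^2}6\Big\}.$$
This is nonnegative, and it is positive when $\ell$ is not a multiple of $\varepsilon$. By (2), the algorithm moves probability $DG$ from the runner-up to the leader. This proves domination and the strictness claim. The running time is clear.

*Regularity.* The map (2) is symmetric, shift-invariant and locally Lipschitz. Work at a point of differentiability with distinct scores. Differentiating (1) gives, for $s\ne r$,
$$-\partial_s\mathrm{PF}_r=M_{rs}:=e^{-\gamma_r-\gamma_s}\int_0^1z\prod_{t\ne r,s}(1-ze^{-\gamma_t})\,dz\ \ge0 .$$
There is no boundary term when $s=1$, because the integrand of (1) then vanishes at the upper limit.

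For $j\ge3$, put $v_j=e^{q_j-q_2}$ and $G_j=v_j\prod_{k\ge3,\,k\ne j}(1-v_k)$. Then $\partial_jG=-G_j$ and $\partial_2G=\sum_jG_j$. Expanding a product of nonnegative terms gives
$$\prod_{j\ge3}(1-zcv_j)=\prod_{j\ge3}\big[(1-v_j)+v_j(1-zc)\big]\ge G+(1-zc)\sum_jG_j .$$
It follows that
$$M_{12}\ge\frac c2G+\Big(\frac c2-\frac{c^2}3\Big)\sum_jG_j\ge\frac c2G+\frac{c^2}6\sum_jG_j .$$
Using $1-zcv_k\ge1-v_k$, we also have
$$M_{2j}\ge c^2G_j\int_0^1z(1-z)\,dz=\frac{c^2}6G_j .$$
Now $D\le c^2/6$, and $-D'\le c/2$ because $b$ is nonincreasing. Therefore
$$\partial_2p_1=-M_{12}-D'G+D\sum_jG_j\le0,\qquad \partial_1p_2=-M_{12}-D'G\le0,$$
$$\partial_jp_1=-M_{1j}-DG_j\le0,\qquad \partial_jp_2=-M_{2j}+DG_j\le0 .$$
The remaining probabilities are those of PF. Lemma 3.1 gives regularity.

*Privacy.* Fix an item $r$ and all the other scores. Shift so that the best other item, $i$, has score 0, and let $x=q_r$ vary. Define
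$$G(x)=\prod_{j\ne r,i}\max\{0,\,1-e^{q_j-x}\},\qquad I=\int_0^1\prod_{s\ne r}(1-ze^{q_s})\,dz .$$
The function $G(x)$ is nonnegative and nondecreasing, and $I$ does not depend on $x$. Substituting $z=e^{-v}$ in (1) gives
$$I-e^{-x}\,\mathrm{PF}_r=\int_0^{\max\{x,0\}}e^{-v}(1-e^{-v})\,G(v)\,dv .$$
By (2), we have $p_r=\mathrm{PF}_r+D(x)G(0)$ for $x\ge0$, and $p_r=\mathrm{PF}_r-D(-x)G(x)$ for $x\le0$. The latter formula also covers the case that $r$ is below second place, where $G(x)=0$.

Let $H(x)=I-e^{-x}p_r$ and $H_2(x)=\frac12-e^{-x}B(x)$. Direct substitution shows that
$$H_2(x)=\begin{cases}e^{-x}D(-x),&x\le0,\\[2pt] \int_0^xe^{-v}(1-e^{-v})\,dv-e^{-x}D(x),&x\ge0.\end{cases}$$
Hence
$$H(x)=G(\min\{x,0\})\,H_2(x)+\int_0^{\max\{x,0\}}e^{-v}(1-e^{-v})\big(G(v)-G(0)\big)\,dv .$$
Lemma 4.1 says that $H_2(x+\varepsilon)\ge H_2(x)$. Since $H_2\ge0$ on $(-\infty,0]$, it is nonnegative everywhere. The factor multiplying $H_2$ is nonnegative and nondecreasing, and the integral is nondecreasing. So $H(x+\varepsilon)\ge H(x)$, which says that $p_r(q+\varepsilon\mathbf e_r)\le e^\varepsilon p_r(q)$. Lemma 3.1 completes the proof. ∎

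**Proof of Corollary 4.3.** Ding et al. (2021) show that PF is distributed as $\arg\max_r(q_r+E_r)$, with $E_r$ i.i.d. standard exponential. We use the usual coupling for the dispersive order (Shaked and Shanthikumar, 2007).

Let $S$ be the survival function of the other noise, and define $T$ by $S(T(x))=e^{-x}$. Then $T(E_r)$ has that noise distribution. The hazard bound gives $T(x)-T(x')\ge x-x'$ for $x\ge x'$.

Suppose $i$ wins under exponential noise and $q_j>q_i$. Almost surely $E_i-E_j>q_j-q_i>0$, so $T(E_i)-T(E_j)>q_j-q_i$. Thus $j$ also loses under the other noise, whose winner is therefore never better than $i$.

The Laplace hazard rate is $e^t/(2-e^t)$ for $t\le0$ and 1 for $t\ge0$. The Gumbel hazard rate is $z/(e^z-1)$ with $z=e^{-t}$. Both are at most 1. ∎

### A.3 Proof of Theorem 5.1

By chaining the privacy constraint, probabilities at two vectors within distance $\alpha/2$ differ by a factor of at most $e^\alpha$. For smooth mechanisms this holds for every real $\alpha>0$. For a set $S$ of items, let
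$$q^S=\alpha\sum_{r\in S}\mathbf e_r-\tfrac{\alpha|S|}2\mathbf 1 .$$
Adding one item to $S$ moves this vector by distance $\alpha/2$.

(a) Some $r$ has $p_r(q^\emptyset)\le1/n$, so $p_r(q^{\{r\}})\le e^\alpha/n$. At $q^{\{r\}}$, every other item has gap $\alpha$.

(b) Suppose the failure probability is always at most $\beta$. Then $p_i(q^{\{i,j\}})+p_j(q^{\{i,j\}})\ge1-\beta$ for all $i\ne j$. Hence
$$n\beta\ge\sum_i\sum_{j\ne i}p_j(q^{\{i\}})\ge e^{-\alpha}\sum_i\sum_{j\ne i}p_j(q^{\{i,j\}})\ge e^{-\alpha}\binom n2(1-\beta),$$
which rearranges to $\beta\ge\lambda/(2+\lambda)$.

(c) Suppose the error is always at most $V$. Let $c=1/(1+\sqrt\lambda)$ and $q=c\alpha\mathbf e_1$. For $r\ge2$, every item other than $r$ has gap at least $(1-c)\alpha$ at $q+\alpha\mathbf e_r-\frac\alpha2\mathbf 1$. So $r$ has probability at least $1-V/((1-c)\alpha)$ there. Propagating back to $q$ gives
$$V\ge c\alpha\lambda\Big(1-\frac V{(1-c)\alpha}\Big),$$
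which rearranges to $V\ge\alpha\lambda/(1+\sqrt\lambda)^2$. ∎

### A.4 Proofs for Section 6

We first derive identities that hold for both choices of $\theta$. Unless stated otherwise, the indices $r,s$ range over $\{2,\dots,n\}$. Write
$$u=u_2,\qquad\theta_0=\theta(\rho_2),\qquad\theta_1=\theta(y),\qquad o=A\rho_2,\qquad\omega=\frac{p_1}{1-p_1}.$$
We have $y\ge\rho_2\ge1/m$ and $\sum_ru_r=0$. Since $f$ is increasing and $|f|\le4$, we also have
$$|h_r|\le8/m,\qquad h_2\ge0,\qquad\sum_r\rho_rh_r=0 .$$
When $\theta\not\equiv0$, assume $m\ge\max\{\kappa,120\}$. In both cases, $1\le A\le16/15$ and $p$ is a positive probability vector.

At a tie $y=\rho_2$, both formulas for $p_1$ equal $o/(1+o)$, and so does $p_2$. The mechanism therefore does not depend on how ties are labeled. It is symmetric, shift-invariant and locally Lipschitz. It suffices to prove the derivative and error bounds at almost every $q$, so assume that the scores are distinct and the relevant derivatives exist.

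**The two regions.** Region I is where the first formula for $p_1$ attains the minimum, and region II is where the second does. The inequality $p_1\le Ay/(1+o)$ is equivalent to
$$\omega\le o+A(y-\rho_2)(1+\omega), \tag{4}$$
with equality in region I. Comparing with $\bar\omega=o+\frac43(y-\rho_2)$ gives
$$\text{I: }\ A(1+\omega)\le\tfrac43,\ \text{ so }\ \omega\le\tfrac13;\qquad\quad\text{II: }\ A(1+\omega)\ge\tfrac43,\ \text{ so }\ \omega\ge\tfrac14. \tag{5}$$
In both regions, $y\le\omega\le\frac43y$ and $o\le\omega$.

**The leader's own derivative.** In region I, $\partial_1\log p_1=1$. In region II, $\partial_1\log p_1=\frac43y/(\omega(1+\omega))$, and (5) gives
$$\tfrac43y=\omega-o+\tfrac43\rho_2\le\omega-o+o(1+\omega)=\omega(1+o)\le\omega(1+\omega).$$
Thus $0\le\partial_1\log p_1\le1$ in both regions.

**The other derivatives.** We have $\partial_s\log\rho_r=\delta_{rs}-\rho_s$ and $\partial_s\log y=-\rho_s$, where $\delta$ is the Kronecker symbol. Define
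$$k_s=\frac{\partial_s\log A}{\rho_s},\qquad T_s=\frac{\partial_s\log(1-p_1)}{\rho_s},\qquad U_{rs}=\frac{\partial_s\log(1+\theta_1h_r)}{\rho_s}.$$
Differentiating the two formulas for $p_1$ yields
$$T_s=\omega\,\frac{1-k_s+A\delta_{2s}}{1+o}\ \ \text{in I},\qquad T_s=\frac{\omega+(\frac43-A)\delta_{2s}-o\,k_s}{1+\omega}\ \ \text{in II}. \tag{6}$$
Finally,
$$\partial_s\log p_r=\delta_{rs}+\rho_s\,(-1+T_s+U_{rs}). \tag{7}$$
By Lemma 3.1, the mechanism is regular and smooth provided that, for all $r,s\ge2$,
$$\text{(i) }T_s\ge0,\qquad\text{(ii) }\partial_1p_r\le0,\qquad\text{(iii) }T_s+U_{rs}\le1 .$$

**Proof of Theorem 6.1.** Here $A=1$ and $k_s=U_{rs}=0$. By (5) and (6), $0\le T_s\le1$, which gives (i) and (iii). Condition (ii) holds because $p_1$ is nondecreasing in $q_1$.

Fix $q$ and let $S$ be the set of items with gap less than $\alpha$. By monotonicity, the probability of $S$ is nonincreasing in the scores outside $S$. By the same fact for the complement, it is nondecreasing in the scores inside $S$. Moving every score except the leader's to $q_1-\alpha$ can therefore only decrease it. So the probability of $S$ is at least the value of $p_1$ at $(\alpha,0,\dots,0)$.

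At that vector, the first formula for $p_1$ equals $e^\alpha/n\le1/4$. With $A=1$, (5) shows that region II requires $p_1\ge1/4$. Hence $p_1=e^\alpha/n$. Theorem 5.1(a) gives the matching lower bound. ∎

**Proof of Theorem 6.2.** Every $O(\cdot)$ below hides an absolute constant, independent of $\kappa$, $m$ and $q$. We first choose $\kappa$ large, and then choose $m$ large compared with $\kappa$.

*Step 1: derivatives of the correction.* Let $g(v)=(1+v)f'(v)$, where $f'(v)=(1+|v|/4)^{-2}$. On $(-1,\infty)$, the functions $f,f',g$ are bounded and Lipschitz, with $f(0)=0$ and $f'(0)=g(0)=1$. Write $\bar f=\sum_s\rho_sf(u_s)$ and $\bar g=\sum_s\rho_sg(u_s)$. From $\partial_su_r=(1+u_r)(\delta_{rs}-\rho_s)$ we obtain
$$\partial_sh_r=\rho_s\Big(\delta_{rs}f'(u_r)-\frac{J_{rs}}m\Big),\qquad J_{rs}=g(u_r)+g(u_s)-\bar g+f(u_s)-\bar f=O(1).$$
Where $\theta_0=0$ we have $k_s=0$, and where $\theta_1=0$ we have $U_{rs}=0$. Otherwise,
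$$k_s=\frac{\theta_0\big(\delta_{2s}f'(u)-J_{2s}/m\big)-\kappa h_2(\delta_{2s}-\rho_2)}{A},\qquad U_{rs}=\frac{\theta_1\big(\delta_{rs}f'(u_r)-J_{rs}/m\big)+\kappa yh_r}{1+\theta_1h_r}. \tag{8}$$
Note that $\theta(z)>0$ implies $\kappa z\le2$. So if $\theta_1>0$, then $\omega\le8/(3\kappa)<1/4$, and we are in region I.

*Step 2: the constraints with room to spare.* By (8),
$$-O(\kappa/m)\le k_s\le\delta_{2s}+O(\kappa/m).$$
In region I, (5) and (6) then give $0\le T_s\le\frac23+O(\kappa/m)\le\frac34$. In region II, we have $o\,k_s=O(1/\kappa)$, because $k_s\ne0$ requires $\rho_2\le2/\kappa$. Since $\omega\ge1/4$ there, (6) gives $0\le T_s\le1$.

This proves (i) everywhere. It also proves (iii) where $\theta_1=0$, and (ii) is immediate there.

Suppose now that $\theta_1>0$. Since $\omega\ge y$,
$$\partial_1\log p_r=-\omega-\frac{\kappa yh_r}{1+\theta_1h_r}\le-y+O(\kappa y/m)\le0,$$
which is (ii). For $r\ne s$, (8) gives $U_{rs}=O(1/m)$, so (iii) follows from $T_s\le3/4$.

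*Step 3: the tight constraint.* It remains to prove $T_r+U_{rr}\le1$ when $\theta_1>0$. Put
$$t=y-\frac1m\ \ge\ \frac um,\qquad\xi=\min\{1,|u_r|\},\qquad E=t+\frac\xi m .$$
Then $1-\theta_1=\kappa t$.

We claim that $\sum_s\rho_s|u_s|\le2u$. The terms with $u_s\ge0$ contribute at most $u$. The others have $\rho_s\le1/m$, so they contribute at most $\frac1m\sum_{u_s<0}|u_s|=\frac1m\sum_{u_s>0}u_s\le u$.

Consequently $\bar f=O(u)$ and $\bar g=1+O(u)$. It follows that
$$J_{rr},\,J_{2r}=1+O(u+\xi),\qquad h_r=O(E),\qquad h_2=O(u/m).$$
Substituting into (8) and using $\kappa y\le2$ gives
$$U_{rr}=\theta_1\big(f'(u_r)-1/m\big)+O(E). \tag{9}$$

Since $\kappa\le m$, we have $\theta_0=1-\kappa u/m=1+O(u)$ and $\kappa h_2=O(u)$. Therefore
$$k_r=\delta_{2r}-\frac1m+O(u+\xi),\qquad A=1+O(u/m),\qquad o=\frac1m+O(u/m).$$
The quotient $Q=(1-k_r+A\delta_{2r})/(1+o)$ thus equals $1+O(u+\xi)$. By Step 2, it is also $O(1)$. Equality in (4) gives $\omega=1/m+O(t)$. Hence
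$$T_r=\omega Q=\frac Qm+O(t)=\frac1m+O(E). \tag{10}$$

Adding (9) and (10),
$$T_r+U_{rr}-1=-(1-\theta_1)\Big(1-\frac1m\Big)-\theta_1\big(1-f'(u_r)\big)+O(E).$$
Let $\zeta=1-f'(u_r)$, so that $\xi/3\le\zeta\le1$. Then
$$(1-\theta_1)+\theta_1\zeta\ \ge\ \max\{1-\theta_1,\ \zeta\}\ \ge\ \tfrac12\big(\kappa t+\xi/3\big).$$
For an absolute constant $C$, we conclude that
$$T_r+U_{rr}-1\le-\tfrac14\big(\kappa t+\xi/3\big)+C\big(t+\xi/m\big).$$
This is nonpositive once $\kappa\ge4C$ and $m\ge12C$. The mechanism is regular and smooth.

*Step 4: a general bound on the error.* The gaps are $\gamma_r=\log(y/\rho_r)$. The numbers $h_r$ have mean zero under $\rho$ and are ordered oppositely to the gaps, so $\sum_r\rho_rh_r\gamma_r\le0$. Thus
$$\text{error}\ \le\ (1-p_1)\sum_r\rho_r\gamma_r\ =\ (1-p_1)\big(\log(my)-K\big), \tag{11}$$
where
$$K=\sum_r\rho_r\log(m\rho_r)=\frac1m\sum_r\varphi(u_r),\qquad\varphi(v)=(1+v)\log(1+v)-v .$$
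We use the standard inequality $\varphi(v)\ge v^2/(2+2v/3)$ for $v>-1$. In particular, $mK\ge\varphi(u)\ge0$.

*Step 5: the error in region I.* We claim that
$$u-m(1-1/A)\le mK. \tag{12}$$
If $u\ge4$, this follows from $A\ge1$ and $\varphi(u)\ge u$.

If $u\le4$, then $mh_2=f(u)-\bar f=O(u)$ and $\theta_0/A=1+O(\kappa u/m)$. So
$$m(1-1/A)=\frac{\theta_0}A\,mh_2=f(u)-\bar f+O(\kappa u^2/m).$$
Since $\sum_su_s=0$ and $|(1+v)f(v)-v|=O(\min\{v^2,|v|\})=O(\varphi(v))$, we have
$$\bar f=\frac1m\sum_s\big[(1+u_s)f(u_s)-u_s\big]=O(K).$$
Also $u-f(u)=u^2/(4+u)\le\frac23\varphi(u)$, and $u^2=O(\varphi(u))$ for $u\le4$. The left side of (12) is therefore at most $\big(\frac23+O(\kappa/m)\big)mK$, which proves the claim.

In region I, $p_1=Ay/(1+A\rho_2)$. By (12),
$$\frac{my}{np_1}=\frac{m/A+1+u}{n}=1+\frac{u-m(1-1/A)}{n}\le e^K .$$
So (11) is at most $(1-p_1)\log(np_1)=F(\log(np_1))\le V_n$.

*Step 6: the error in region II.* Here $y\le\omega$ and $\omega\ge1/4$. Once $\log(m/4)\ge5$, the function $\log(m\omega)/(1+\omega)$ is nonincreasing for $\omega\ge1/4$. Hence (11) is at most $\frac45\log(m/4)$. For large $n$, this is less than
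$$\log n-\log\log n-1\ \le\ F(\log n-\log\log n)\ \le\ V_n .$$

By continuity, the error is at most $V_n$ on all of $\mathbb R^n$. Corollary 5.2 gives the remaining statements. ∎

**Proof of Proposition 6.3.** Under PF, an item with gap at least $\alpha$ is considered with probability at most $e^{-\alpha}$. It is then chosen with probability at most $1/2$, since the leader is also considered. A union bound proves the first claim.

For the second, output a maximizer of $q_r+\varepsilon N_r$. Here the $N_r$ are independent, with $\Pr(N_r\ge k)=e^{-\varepsilon k}$ for integers $k\ge0$, and ties are broken by an independent random order. This mechanism is regular.

Condition on the other noises and the tie-breaking order. Then $r$ wins exactly when $N_r$ is at least some integer threshold. Raising $q_r$ by $\varepsilon$ lowers that threshold by one, which multiplies the probability by at most $e^\varepsilon$. By Lemma 3.1, the mechanism is $\varepsilon$-private.

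An item with gap $\gamma>0$ can win only if its noise is at least $k=\lceil\gamma/\varepsilon\rceil$. It therefore contributes at most $\varepsilon ke^{-\varepsilon k}$ to the error. For $\varepsilon\ge\log2$ this is at most $\varepsilon e^{-\varepsilon}$, and summing over the $n-1$ items other than the leader completes the proof. ∎
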